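# Guaranteed Spectral Gaps and Sharp Nyström Oversampling for Gaussian Kernel Matrices of Bounded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gap error bounds show that the rank-$k$ Nyström approximation is nearly optimal when the eigenvalues drop shortly after index $k$. We ask how soon such a drop *must* occur for a Gaussian RBF kernel matrix. The data may be any finite set in $\mathbb R^d$ that lies in a ball whose radius is a fixed multiple of the bandwidth. For fixed $d$ and $k\to\infty$, the answer is $(1+o(1))\,g(k)$ indices, where

$$g(k)=\frac{d}{(d!)^{1/d}}\,k^{1-1/d}.$$

The same quantity is the sharp oversampling threshold in the spectral and Frobenius norms. For every such data set, suitably chosen $k+(1+\eta)g(k)$ columns give an error within a constant factor of the best rank-$k$ error, and this factor tends to one when $d\ne2$. For some data sets, every choice of $k+(1-\eta)g(k)$ columns loses a factor of order $k^{1/(2d)}$. Constant oversampling therefore suffices for all such data exactly when $d=1$, where one extra column is enough. The proofs rest on a non-asymptotic inequality between eigenvalue ratios that does not depend on the number or arrangement of the points.

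## 1 Introduction

The Nyström method compresses a kernel matrix $A$ using $\ell$ of its columns. The result is usually compared with the best rank-$k$ approximation $A_k$, and $\ell-k$ is called the oversampling. For arbitrary matrices, relative error $1+\epsilon$ in the Frobenius norm requires about $k/\epsilon$ columns [15], and this order also suffices for CUR decompositions [10]. In the spectral norm the squared error ratio can be as large as about $n/\ell$ [9].

Anderson, Du, Mahoney, Melgaard, Wu and Gu [2] explained why far fewer columns work in practice. They proved bounds of the form

$$\|A-\widetilde A_k\|_\xi^2\le\bigl(1+O(\tau^2)\bigr)\|A-A_k\|_\xi^2,\qquad \xi\in\{2,F\},$$

where $\tau$ is governed by the eigenvalue ratio $\lambda_{p+1}/\lambda_{k+1}$ for some $p$ between $k$ and $\ell$. They argued that $\ell=k+O(1)$ is enough under rapid decay, and they measured such ratios on Gaussian kernel matrices of several bandwidths. In their theory the gap is a hypothesis. We ask whether the Gaussian kernel itself forces a gap, and how large $p-k$ must be before it does.

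Known results on kernel spectra do not answer this question.

- Distribution-free estimates such as $\lambda_i\le Cn\exp(-ci^{1/d})$ [1, 7] bound the numerator of the ratio. They give no control of the denominator, which can be arbitrarily small for clustered data.
- The improved Nyström bounds of [12] for polynomial and exponential decay assume both upper and lower estimates on the eigenvalues.
- Flat-limit results [4, 13] show that eigenvalues form groups indexed by polynomial degree, but they fix the configuration of points and let the bandwidth grow.
- The closest precedent is the bound of Beckermann and Townsend [6] on singular value *ratios* for Cauchy, Vandermonde and Hankel matrices. It uses a displacement structure that is tied to nodes in one variable.

We prove a ratio bound for Gaussian kernels in every dimension. It holds for all data in a ball of given radius, measured in bandwidths. For fixed dimension and radius, the bound shows that a gap opens within $(1+o(1))g(k)$ indices after $k$. It follows that $k+O(k^{1-1/d})$ columns give relative error $1+o(1)$ in either norm. A matching construction shows that the exponent and the leading constant of $g$ are both optimal. Our bound also replaces the general budget $k/\epsilon$ by $O(k+\log^d(1/\epsilon))$ for this class of matrices. To our knowledge, none of these statements was known.

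## 2 Preliminaries

### 2.1 The Modified Nyström Method

Let $C$ consist of some columns of a positive semidefinite matrix $A$, and let $P=CC^\dagger$. The modified Nyström approximation [17] is $\widetilde A=PAP$. We study its rank-$k$ truncation $\widetilde A_k$, which is the output of StableCUR [2] when $R=C^T$.

### 2.2 Notation

Let $\mathcal G(d,\beta)$ be the set of all matrices

$$A_{ab}=\exp\bigl(-\|x_a-x_b\|^2/\sigma^2\bigr),\qquad 1\le a,b\le n,$$

where $n$ is arbitrary and $x_1,\dots,x_n\in\mathbb R^d$ lie in a ball of radius $\sigma\sqrt{\beta/2}$. The eigenvalues of $A$ are $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_i=0$ for $i>n$. We write $(L)_t=L(L-1)\cdots(L-t+1)$ and $y_+=\max(y,0)$.

The numbers of monomials in $d$ variables of degree less than $j$, and of degree exactly $j$, are

$$D_j=\binom{j+d-1}{d}\le j^d,\qquad h_j=\binom{j+d-1}{d-1}.$$

If $k\sim D_j$ as $j\to\infty$, then $j\sim(d!\,k)^{1/d}$ and $h_j\sim g(k)$.

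### 2.3 The Feature Model

Move the center of the ball to the origin, and put $z_a=\sqrt2\,x_a/\sigma$ and $w_a=e^{-\|z_a\|^2/2}$. Then

$$A_{ab}=w_aw_b\,e^{\langle z_a,z_b\rangle},\qquad \|z_a\|^2\le\beta .$$

Let $\mathcal P_M$ be the space of real polynomials of degree at most $M$. Give it the Fischer inner product, in which the monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal. Define $E:\mathcal P_M\to\mathbb R^n$ by $(Ef)_a=w_af(z_a)$. Then

$$EE^*=A^{(M)}:=\Bigl(w_aw_b\sum_{i\le M}\frac{\langle z_a,z_b\rangle^i}{i!}\Bigr)_{a,b}.$$

The matrices $A^{(M)}$ increase to $A$ in the semidefinite order, and $\operatorname{rank}A^{(L-1)}\le D_L$.

### 2.4 Notion of Optimality

The optimal rank-$k$ errors are $\|A-A_k\|_2=\lambda_{k+1}$ and $\|A-A_k\|_F^2=T_k:=\sum_{i>k}\lambda_i^2$. The following elementary lemma reduces the analysis of $\widetilde A_k$ to column selection.

**Lemma 1.** *For $\xi\in\{2,F\}$,*

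$$\|A-\widetilde A_k\|_\xi^2\le\|A-A_k\|_\xi^2+3\|(I-P)A\|_\xi^2 .$$

### 2.5 Deterministic Column Selection

**Theorem 1** (Guruswami–Sinop [15]). *For integers $1\le p\le\ell$, one can find at most $\ell$ columns, deterministically and in polynomial time, such that*

$$\|(I-P)A\|_F^2\le\frac{\ell+1}{\ell+1-p}\,T_p .$$

We also need a spectral-norm counterpart. Its proof is a barrier argument in the manner of [5], applied to the inverse Gram matrix as in [11]. We claim no novelty for it.

**Lemma 2.** *For integers $1\le p<\ell$, there are at most $\ell$ columns such that*

$$\|(I-P)A\|_2^2\le\frac{T_p}{(\sqrt\ell-\sqrt p)^2}.$$

## 3 Theoretical Results

We state all results here and prove them in Section 4.

### 3.1 Guaranteed Spectral Gaps

**Eigenvalue Ratio Bound.** The first theorem has no hidden constants.

**Theorem 2.** *Let $A\in\mathcal G(d,\beta)$, $0\le k\le D_j$ and $1\le t\le L$. Put $\rho=\beta^t/(L)_t$. Then*

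$$\sum_{i>D_L,\ \lambda_i>0}\Bigl(1-\rho\,\frac{\lambda_{k+1}}{\lambda_i}\Bigr)_+\le k+D_{j+t}-D_j-D_t . \tag{1}$$

*Consequently,*

$$\lambda_{p+1}\le(p+1)\,\rho\,\lambda_{k+1}\quad\text{whenever}\quad p\ge k+(D_{j+t}-D_j)+(D_L-D_t). \tag{2}$$

**Location of the Gap.** Applying (1) twice, at two different values of $t$, gives the sharp constant.

**Theorem 3.** *Let $d\ge2$, $\beta>0$ and $0<\eta<1$. There are $C$ and $k_0$, depending only on $d,\beta,\eta$, such that for all $A\in\mathcal G(d,\beta)$, $k\ge k_0$ and $p\ge k+(1+\eta)g(k)$,*

$$\lambda_{p+1}\le C\,k^{-(d-1)/d^2}\,\lambda_{k+1}.$$

**Discussion**

Taking $L=t$ in (2) gives, for every $k\le D_j$,

$$\lambda_{D_{j+t}+1}\le(D_{j+t}+1)\,\frac{\beta^t}{t!}\,\lambda_{k+1}. \tag{3}$$

For $j=k=0$ this is the familiar Taylor estimate, up to the prefactor. Inequality (3) says that the Taylor estimate can be restarted at any index, however small $\lambda_{k+1}$ already is. For example, every planar data set with $\beta\le1$ has $\lambda_{466}\le1.3\cdot10^{-4}\,\lambda_{211}$.

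The proof multiplies functions that are small on the data by the monomials of degree $t$. A dimension count suggests that the $k$ exceptional directions could become $h_tk$ directions. We show instead that, after normalization, their total weight is at most the right side of (1). The normalized multiplications come from the Drury–Arveson shift, and for $t=1$ the operator identity we use is Arveson's [3]. Inequality (1) can be viewed as an analogue, for eigenvalues rather than exact ranks, of Macaulay's bound on the growth of Hilbert functions [16].

Some restriction on the radius is necessary, because widely separated points give $A\approx I$. The weights $w_a$ play no role in the proofs. Theorems 2–6 therefore also hold after any positive symmetric diagonal scaling of $A$, such as the normalization used in spectral clustering.

### 3.2 Error Bounds for the Nyström Method

**Theorem 4.** *Let $d\ge2$, $\beta>0$, $0<\eta<1$, and let $q\ge1$ be an integer. There are $C$ and $k_0$, depending only on $d,\beta,\eta,q$, with the following property. For all $A\in\mathcal G(d,\beta)$ and $k\ge k_0$, and for each $\xi\in\{2,F\}$, some set of at most $\lceil k+(q+\eta)g(k)\rceil$ columns satisfies*

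$$\|A-\widetilde A_k\|_\xi^2\le\Bigl(1+C\,k^{1/d-2q(d-1)/d^2}\Bigr)\|A-A_k\|_\xi^2 .$$

For $q=1$ the factor is $1+Ck^{-(d-2)/d^2}$. This tends to one for $d\ge3$ and is bounded for $d=2$. In the plane, $q=2$ gives $1+Ck^{-1/2}$. The column set may depend on $\xi$.

The next bound covers all ranks and accuracies, with one column set for both norms.

**Theorem 5.** *Let $d\ge1$, $A\in\mathcal G(d,\beta)$, $k\ge1$ and $0<\epsilon<1$. One can find*

$$\ell\le C_d\bigl(k+\beta^d+\log^d(1/\epsilon)\bigr)$$

*columns, deterministically and in polynomial time, such that $\|A-\widetilde A_k\|_\xi^2\le(1+\epsilon)\|A-A_k\|_\xi^2$ for $\xi\in\{2,F\}$.*

On the line $g(k)=1$, and a single extra column is indeed enough.

**Theorem 6.** *Let $A\in\mathcal G(1,\beta)$ and $k\ge1$. Then*

$$\lambda_{k+2}\le\frac{150\beta}{k}\,\lambda_{k+1}.$$

*If $k\ge300\beta$, some set of at most $k+1$ columns satisfies $\|A-\widetilde A_k\|_\xi^2\le(1+C\beta^2/k)\|A-A_k\|_\xi^2$ for $\xi\in\{2,F\}$. Here $C$ is an absolute constant.*

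### 3.3 Lower Bounds

**Theorem 7.** *Let $d\ge1$, $\beta>0$ and $0<\eta<1$. For every sufficiently large $k$ there is a nonsingular $A\in\mathcal G(d,\beta)$, built from distinct points, with the following properties.*

1. *$\lambda_{p+1}\ge(1-\eta)\lambda_{k+1}$ for every $p\le k+(1-\eta)g(k)$.*
2. *If $C$ consists of at most $k+(1-\eta)g(k)$ columns of $A$, then for every matrix $X$ and $\xi\in\{2,F\}$,*

$$\|A-CX\|_\xi^2\ge c_d\,\eta^2\,k^{1/d}\,\|A-A_k\|_\xi^2,$$

*where $c_d>0$ depends only on $d$.*

Since $X$ is arbitrary, the second statement applies to every CUR or Nyström approximation built from those columns. The threshold $g(k)$ does not depend on $\beta$. The radius affects only the constants and how large $k$ must be.

## 4 Proofs

### 4.1 Proof of Theorem 2

Take $M$ large. Let $Q$ be the orthogonal projector in $\mathcal P_{M-t}$ onto the $k$ leading right singular vectors of $E$ restricted to $\mathcal P_{M-t}$. Since $A^{(M-t)}\preceq A$,

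$$E(I-Q)E^*\preceq\lambda_{k+1}I\qquad\text{for this restriction of }E.$$

For $|\alpha|=t$, define $S_\alpha:\mathcal P_{M-t}\to\mathcal P_M$ by $S_\alpha f=\sqrt{t!/\alpha!}\;z^\alpha f$. Its adjoint is $\sqrt{t!/\alpha!}\;\partial^\alpha$.

**Multiplication is bounded on the data.** We have $ES_\alpha=Z_\alpha E$, where $Z_\alpha=\operatorname{diag}(\sqrt{t!/\alpha!}\,z_a^\alpha)$. The multinomial theorem gives $\sum_\alpha Z_\alpha^2=\operatorname{diag}(\|z_a\|^{2t})\preceq\beta^tI$. Hence

$$\sum_\alpha ES_\alpha(I-Q)S_\alpha^*E^*\preceq\beta^t\lambda_{k+1}I. \tag{4}$$

**A trace identity.** For a monomial $z^\gamma$ of degree $i$ in the relevant domain, Vandermonde's convolution gives

$$\sum_\alpha S_\alpha S_\alpha^*z^\gamma=t!\sum_\alpha\binom\gamma\alpha z^\gamma=(i)_t\,z^\gamma,$$

$$\sum_\alpha S_\alpha^*S_\alpha z^\gamma=t!\sum_\alpha\binom{\gamma+\alpha}\alpha z^\gamma=(i+t+d-1)_t\,z^\gamma .$$

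Put $\Gamma=\sum_\alpha S_\alpha S_\alpha^*$. The operator $\Phi=\sum_\alpha S_\alpha^*\Gamma^\dagger S_\alpha$ then acts on homogeneous polynomials of degree $i$ as the scalar

$$\frac{(i+t+d-1)_t}{(i+t)_t}=\frac{h_{i+t}}{h_i}=\prod_{s=1}^{d-1}\Bigl(1+\frac t{i+s}\Bigr).$$

This scalar is at least one and is nonincreasing in $i$. Define

$$W=(\Gamma^\dagger)^{1/2}\Bigl(\sum_\alpha S_\alpha QS_\alpha^*\Bigr)(\Gamma^\dagger)^{1/2}\succeq0 .$$

Since $Q$ has rank $k\le D_j$, Ky Fan's maximum principle gives

$$\operatorname{tr}W=k+\operatorname{tr}\bigl(Q(\Phi-I)\bigr)\le k+\sum_{i<j}(h_{i+t}-h_i)=k+D_{j+t}-D_j-D_t. \tag{5}$$

**Counting eigenvalues.** Let $F=E\Gamma^{1/2}$. The range of each $S_\alpha$ lies in the range of $\Gamma$, so (4) reads

$$F(I-W)F^*\preceq\beta^t\lambda_{k+1}I .$$

Let $F=\sum_i\sqrt{\nu_i}\,u_iv_i^*$ be a singular value decomposition with $\nu_1\ge\nu_2\ge\dots>0$. Testing the last inequality with $u_i$ gives $\nu_i(1-v_i^*Wv_i)\le\beta^t\lambda_{k+1}$. Therefore

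$$\sum_i\bigl(1-\beta^t\lambda_{k+1}/\nu_i\bigr)_+\le\sum_iv_i^*Wv_i\le\operatorname{tr}W. \tag{6}$$

On degrees $i\ge L$, the operator $\Gamma$ is at least $(L)_t$. Thus

$$FF^*\succeq(L)_t\bigl(A^{(M)}-A^{(L-1)}\bigr).$$

Since $A^{(L-1)}$ has rank at most $D_L$, Weyl's inequality gives $\nu_i\ge(L)_t\,\lambda_{i+D_L}(A^{(M)})$. Substitute this into (6), use (5), and let $M\to\infty$. This proves (1).

For (2), assume $\lambda_{p+1}>0$ and put $m=p+1-D_L$. The condition on $p$ says that the right side of (1) is at most $m-1$. Keeping only the terms with $i\le p+1$ gives

$$m\bigl(1-\rho\lambda_{k+1}/\lambda_{p+1}\bigr)\le m-1.$$

Hence $\lambda_{p+1}\le m\rho\lambda_{k+1}\le(p+1)\rho\lambda_{k+1}$. ∎

### 4.2 Proof of Theorem 3

Assume $\lambda_{p+1}>0$ and write $g=g(k)$. All asymptotic estimates are for $k\to\infty$ and are uniform in $A$.

Let $j$ be the least integer with $D_j\ge k$. For fixed $t$ we have $D_{j+t}-D_j=(t+o(1))g$. Put $L=\lfloor(\eta g/4)^{1/d}\rfloor$. Then $D_L\le\eta g/4$, and $L$ has order $k^{(d-1)/d^2}$.

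**Few eigenvalues lie just above $\lambda_{k+1}$.** Take $t=5d$ and $m=\lceil(t+1)g\rceil$. Apply (2) with $k-m$ in place of $k$, with $k$ in place of $p$, and with the same $j$ and $L$. Its hypothesis holds for large $k$. Since $t(d-1)/d^2>2$, we obtain

$$\lambda_{k+1}\le\frac{(k+1)\beta^t}{(L)_t}\,\lambda_{k-m+1}\le\frac{\lambda_{k-m+1}}{k}.$$

It follows that

$$\sum_{i\le k}\frac{\lambda_{k+1}}{\lambda_i}\le1+m=O(g). \tag{7}$$

**The sharp count.** Now use (1) with $t=1$, so that $\rho=\beta/L=o(1)$. Its right side is at most $k+g+o(g)$. By (7), the terms with $D_L<i\le k$ contribute at least $k-\eta g/4-o(g)$. The terms with $k<i\le p+1$ therefore satisfy

$$(p+1-k)\Bigl(1-\rho\,\frac{\lambda_{k+1}}{\lambda_{p+1}}\Bigr)\le(1+\eta/2)\,g .$$

Since $p+1-k\ge(1+\eta)g$, this gives $\rho\lambda_{k+1}/\lambda_{p+1}\ge\eta/4$. Hence $\lambda_{p+1}\le4\beta\lambda_{k+1}/(\eta L)$. ∎

### 4.3 Proofs of Lemmas 1 and 2

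**Lemma 1.** In an orthonormal basis adapted to $P$,

$$A=\begin{pmatrix}B&X\\X^T&Y\end{pmatrix},\qquad A-\widetilde A_k=\begin{pmatrix}B-B_k&X\\X^T&Y\end{pmatrix}.$$

In either norm, the squared norm of a block matrix is at most the sum of the squared norms of its blocks. Interlacing gives $\|B-B_k\|_\xi\le\|A-A_k\|_\xi$. The other three blocks have norm at most $\|(I-P)A\|_\xi$. ∎

**Lemma 2.** Let $\gamma=T_p/(\sqrt\ell-\sqrt p)^2$. If $\gamma=0$, choose a basis among the columns. Otherwise we select columns one at a time and track $K=A(I-P)A/\gamma$, stopping when $\|K\|_2\le1$.

Selecting column $a$ replaces $K$ by

$$K/a:=K-Ke_ae_a^TK/K_{aa}.$$

This is the inverse of the compression of $K^\dagger$ to $\operatorname{range}(K)\cap e_a^\perp$, extended by zero.

Suppose $\|K\|_2>1$. For $0\le\theta<\|K\|_2/(\|K\|_2-1)$, define

$$H_\theta(K)=\bigl(\theta K^\dagger+(1-\theta)I\bigr)^{-1}\ \text{ on }\operatorname{range}(K),$$

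extended by zero. This matrix is positive semidefinite, and its top eigenvalue is at least one. The description of $K/a$ as an inverse compression shows that $H_\theta(K/a)=H_\theta(K)/a$.

Let $\Psi(K)=\min_\theta\operatorname{tr}H_\theta(K)\ge1$. The minimum exists because the trace diverges at the right end of the interval. Let $H$ be the minimizing matrix. Then $\operatorname{tr}H^2=\operatorname{tr}H$. At an interior minimum this follows from $\theta\,\partial_\theta H_\theta=H_\theta^2-H_\theta$, and at $\theta=0$ the matrix $H$ is a projector.

Hence some index $a$ has $(H^2)_{aa}\ge H_{aa}>0$. Selecting it gives

$$\operatorname{tr}H_\theta(K/a)=\operatorname{tr}H-(H^2)_{aa}/H_{aa}\le\Psi(K)-1 .$$

The process therefore stops after at most $\Psi(A^2/\gamma)$ steps. Taking $\theta=1-\sqrt{p/\ell}$ gives

$$\Psi(A^2/\gamma)\le\frac p{1-\theta}+\frac{T_p}{\gamma\theta}=\ell .\qquad∎$$

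### 4.4 Proofs of Theorems 4 and 5

**Theorem 4.** Write $g=g(k)$ and $\omega=k^{-(d-1)/d^2}$. Define

$$s(i)=i+\bigl\lceil(1+\eta/(4q))\,g(i)\bigr\rceil .$$

For large $k$ and all $i\ge k$, we have $1\le s(i+1)-s(i)\le2$. Theorem 3 also gives $\lambda_{s(i)+1}\le C\omega\lambda_{i+1}$. Hence

$$T_{s(k)}\le2\sum_{i\ge k}\lambda_{s(i)+1}^2\le2C^2\omega^2\,T_k. \tag{8}$$

In particular $T_{s(k)}\le T_k/2$ for large $k$, so

$$T_k\le2(s(k)-k)\lambda_{k+1}^2=O(g)\,\lambda_{k+1}^2 .$$

Let $p$ be the result of applying $s$ to $k$ a total of $q$ times. For large $k$ we have $p\le k+(q+\eta/2)g$, and iterating (8) gives $T_p=O(\omega^{2q})\,T_k$. With $\ell=\lceil k+(q+\eta)g\rceil$, we have $\ell-p\ge\eta g/2$ and $\ell=O(k)$.

Theorem 1 provides columns with

$$\|(I-P)A\|_F^2=O(k/g)\,\omega^{2q}\,T_k .$$

Lemma 2 provides columns with

$$\|(I-P)A\|_2^2=O(k/g^2)\,\omega^{2q}\,T_k=O(k/g)\,\omega^{2q}\,\lambda_{k+1}^2 .$$

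Since $k/g=O(k^{1/d})$, Lemma 1 completes the proof. ∎

**Theorem 5.** Let $j$ be the least integer with $D_j\ge k$, and let $t\ge2e\beta$ be a positive integer. Then $\beta^s/s!\le2^{-s}$ for all $s\ge t$.

Apply Theorem 1 with $\ell=p=D_{j+t}$, followed by Lemma 1. In either norm, the excess squared error is at most $3(p+1)T_p$. Split the indices above $p$ into the blocks $D_{j+s}<i\le D_{j+s+1}$ for $s\ge t$, and apply (3) to each block. This gives

$$3(p+1)T_p\le3\lambda_{k+1}^2\sum_{s\ge t}(j+s+1)^{4d}\,4^{-s}\le C_d'\,(j+1)^{4d}\,2^{-t}\,\lambda_{k+1}^2 .$$

The right side is at most $\epsilon\lambda_{k+1}^2$ for some $t=O_d\bigl(\beta+\log(j+1)+\log(1/\epsilon)\bigr)$. The claim follows from $\ell\le(j+t)^d$ and $j=O_d(k^{1/d})$. ∎

### 4.5 Proof of Theorem 6

The first claim is trivial for $k<100\beta$, so assume $k\ge100\beta$. Merging repeated points changes the weights $w_a$ and removes zero eigenvalues. We may thus assume $z_1<\dots<z_n$ and $n\ge k+2$.

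The matrix $(w_aw_be^{z_az_b})$ is strictly totally positive. By the Gantmacher–Krein oscillation theorem [14], every nonzero vector orthogonal to its $k$ leading eigenvectors has at least $k$ sign changes.

Let $\mathcal L$ consist of those $f\in\mathcal P_{M-1}$ for which $Ef$ is orthogonal to these eigenvectors. This space has codimension at most $k$. Each $f\in\mathcal L$ satisfies $\|Ef\|^2\le\lambda_{k+1}\|f\|^2$ and has at least $k$ zeros in $[-\sqrt\beta,\sqrt\beta]$.

Take $f=\sum_i a_iz^i\in\mathcal L$ with $\|f\|^2=\sum_i i!\,a_i^2=1$. By Cauchy–Schwarz, $|f(z)|\le e^{|z|^2/2}$ for complex $z$. Divide out $k$ of the zeros and apply the maximum principle on the disk $|z|\le\sqrt k$. Since $\sqrt\beta\le\sqrt k/10$, we get

$$|f(z)|\le(2\sqrt e/9)^k\le\tfrac12\qquad\text{for }|z|=\sqrt k/10 .$$

Parseval's identity now gives

$$\sum_{i\le k/100}i!\,a_i^2\le\sum_i(k/100)^ia_i^2\le\tfrac14 .$$

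Consequently $\|zf\|^2=\sum_i(i+1)\,i!\,a_i^2\ge k/150$. On the other hand, $\|E(zf)\|^2\le\beta\lambda_{k+1}$.

The space $z\mathcal L$ has codimension at most $k+1$ in $\mathcal P_M$. By Courant–Fischer, $\lambda_{k+2}(A^{(M)})\le150\beta\lambda_{k+1}/k$. Letting $M\to\infty$ proves the first claim.

For $k\ge300\beta$, the first claim gives $T_{k+1}\le\frac43(150\beta/k)^2\lambda_{k+1}^2$. Now apply Theorem 1 with $\ell=p=k+1$, followed by Lemma 1. ∎

### 4.6 Proof of Theorem 7

We construct data for which a multiple of $A^{-1}$ is close to a direct sum of rank-one projectors with nearly flat entries. Block-diagonal examples of a similar kind give the lower bounds for general matrices in [15]. Here the blocks must arise from a Gaussian kernel on a small ball.

**The points.** Choose $j$ with $D_{j+1}\le k<D_{j+2}$, and put $h=h_j\sim g(k)$. We use $h$ parallel lines, indexed by $b\in\mathbb N^{d-1}$ with $|b|\le j$. Define

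$$\mu_b=j+1-|b|\quad(b\ne0),\qquad \mu_0=j+1+k-D_{j+1}.$$

Then $\sum_b\mu_b=k$. Moreover $\mu_{b'}>\mu_b\ge1$ whenever $b'\le b$ coordinatewise and $b'\ne b$.

On line $b$ place the $\mu_b+1$ points

$$z_{c,b}=\bigl(r_b\cos(c\pi/\mu_b),\ \delta b\bigr),\qquad 0\le c\le\mu_b,$$

where $\delta$ and $r_b$ are small and positive. In total there are $n=k+h$ distinct points.

The divided difference of order $\mu_b$ on line $b$ has coefficients proportional to $(\frac12,-1,1,\dots,\pm\frac12)$ [8]. Let $v_b\in\mathbb R^n$ be the corresponding unit vector. It is supported on line $b$, and its squared entries are at most $2/\mu_b$.

**The inverse matrix.** For $0\le i\le\mu_b$, let $\Delta_{i,b}f$ be the divided difference of $f(\cdot,\delta b)$ at the first $i+1$ points of line $b$. Define

$$\psi_{i,b}(f)=\frac{\sqrt{i!\,b!}}{\delta^{|b|}}\sum_{b'\le b}\frac{(-1)^{|b|-|b'|}}{b'!\,(b-b')!}\;\Delta_{i,b'}f .$$

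Let $\Theta$ be the $n\times n$ matrix whose rows are the coefficient vectors of these functionals. Let $K=(e^{\langle z,z'\rangle})$ be indexed by the points, and put $G=\Theta K\Theta^T$.

Send all $r_b$ to zero and then send $\delta$ to zero. On smooth functions, $\psi_\alpha(f)\to\partial^\alpha f(0)/\sqrt{\alpha!}$ for each $\alpha=(i,b)$. Since

$$\partial_z^\alpha\partial_{z'}^{\alpha'}e^{\langle z,z'\rangle}\big|_{z=z'=0}=\alpha!\,\mathbf 1_{\alpha=\alpha'},$$

we obtain $G\to I$ in this iterated limit. In particular, $K^{-1}=\Theta^TG^{-1}\Theta$.

Now set $r_b=c_b\tau^{1/\mu_b}$. Choose $c_b=c_b(\delta)>0$ so that the part of row $(\mu_b,b)$ of $\Theta$ lying on line $b$ equals $v_b^T/\tau$. Every other nonzero part of a row comes from some $\Delta_{i,b'}$ with $i<\mu_{b'}$. For fixed $\delta$, such a part has size $O(\tau^{-i/\mu_{b'}})=o(1/\tau)$.

Thus, as $\tau\to0$, the matrix $\tau\Theta$ converges to a matrix whose nonzero rows are the $v_b^T$. The weights $w_a$ tend to one in the iterated limit. Along a suitable sequence of pairs $(\delta,\tau)$, we therefore have $A\in\mathcal G(d,\beta)$ and

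$$\tau^2A^{-1}\longrightarrow\Pi:=\sum_bv_bv_b^T. \tag{9}$$

**The eigenvalues.** The matrix $\Pi$ is an orthogonal projector of rank $h$. By (9), all of $\lambda_{k+1},\dots,\lambda_{k+h}$ are asymptotic to $\tau^2$. Since $h>(1-\eta)g(k)$ for large $k$, the first statement follows. We also obtain

$$\|A-A_k\|_2^2\sim\tau^4,\qquad \|A-A_k\|_F^2\sim h\tau^4. \tag{10}$$

**The column subsets.** Let $J$ index the columns that are not selected. For large $k$ we have $|J|\ge\eta h/2$. Always $\|A-CX\|_\xi\ge\|(I-P)A\|_\xi$.

By the Schur complement formula, the nonzero squared singular values of $(I-P)A$ are the eigenvalues of $\bigl((A^{-2})_{JJ}\bigr)^{-1}$. By (9), $\tau^4(A^{-2})_{JJ}\to\Pi_{JJ}$.

If $J$ contains two points of one line, then $\Pi_{JJ}$ is singular and the error ratios diverge. Otherwise $\Pi_{JJ}$ is diagonal. In the limit, $(I-P)A/\tau^2$ then has one squared singular value of size at least $\mu_b/2$ for each of the $|J|$ lines that $J$ meets.

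For $d=1$ we have $\mu_0=k$, and the claim follows from (10). For $d\ge2$, each value of $|b|$ is shared by at most $\binom{j+d-2}{d-2}\le dh/j$ lines. Hence at most $\eta h/4$ lines have $\mu_b\le\eta j/(4d)$.

It follows that at least $\eta h/4$ of the limiting squared singular values exceed $\eta j/(8d)$. By (10), both limiting squared error ratios are at least $\eta^2j/(32d)$, and $j\sim(d!\,k)^{1/d}$. There are finitely many subsets $J$, so a single matrix far enough along the sequence works for all of them. ∎

## 5 Conclusion

For Gaussian kernel matrices of data in a ball of fixed radius relative to the bandwidth, the gap assumed in [2] is always present. In fixed dimension it opens within $(1+o(1))g(k)$ indices, and $g(k)$ is also the sharp oversampling threshold for constant-factor Nyström approximation.

The sharp statements are asymptotic in $k$, and we have not tested them numerically. They do not explain the behavior at the small ranks used in the experiments of [2]. For $d=2$, we do not know whether $k+(1+\eta)g(k)$ columns already give a ratio tending to one. We prove a bounded ratio at that size, and convergence to one with $k+(2+\eta)g(k)$ columns.
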